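# On the identifiability of steady-state closed loops in feedback optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity model fitted by least squares to closed-loop data can be biased enough to make feedback optimization diverge. We ask when this is a defect of the data, and not merely of the estimator. The plant and the historical controller are unknown and nonlinear, and only steady-state inputs and outputs are recorded. The reference and the disturbance are independent, with unknown positive densities. Our main result is a necessary and sufficient condition for scalar loops: the data determine the plant, up to an offset and an exchange of roles with the controller, unless the two densities belong to one of four explicit families. The condition involves neither the plant nor the controller. For multivariable loops, a single suitably non-Gaussian signal suffices. If an identifiable loop is known to have closed-loop sensitivity below one half, an independence-based estimator yields convergent feedback optimization at every signal-to-noise ratio. For Gaussian signals, no estimator offers this guarantee.

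## I. INTRODUCTION

### A. Feedback optimization from historical data

Feedback optimization steers a stable plant to its best steady state by running an optimization algorithm on live measurements [2]. For a steady-state map $y=\pi(u)+w$ and a cost $\phi(y)$, the online approximate gradient (OAG) method is

$$\dot u=-\varepsilon\,\partial\hat\pi(u)^T\nabla\phi(y),\qquad \varepsilon>0. \tag{1}$$

The model $\hat\pi$ is often learned from records collected under another controller. Løvland, Imsland and Grimstad [1] studied this situation for a linear plant $\Pi$, a controller $u=K(r-y)$, and Gaussian $r$ and $w$. They showed that least squares converges to

$$\Pi_{\rm LS}=\Lambda\Pi-(I-\Lambda)K^{-1},\qquad \Lambda=\Sigma_r(\Sigma_r+\Sigma_w)^{-1},$$

and that the bias can make (1) diverge. They also remark that consistent estimation may be infeasible when little is known about the disturbance.

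We ask when it really is infeasible: *for which references and disturbances can two essentially different loops produce the same steady-state data?*

### B. Related work

Classical closed-loop identification separates the plant from the controller using loop delay and a noise model, a measured reference, or a known controller [3]. None of these is available here. In the scalar linear case, the resulting second-moment ambiguity is that of supply and demand curves [4].

Non-Gaussianity is known to reduce the ambiguity of *linear* cyclic models to a finite set [5]. For unrestricted nonlinear models, independence does not give identifiability [6]. Between these extremes, [7] studies bivariate cyclic models with additive Gaussian noise, and [8] classifies the exceptions to identifiability of the causal direction in an acyclic post-nonlinear model. Our classification is closest in spirit to [8], but the structure is different: in error feedback, both exogenous signals are added to the same variable.

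This structure leads to maps which preserve independence. The laws preserved by a *given* map have been characterized for linear maps [9], for the sum and ratio [10], and for the Croydon–Sasada extension of the Matsumoto–Yor map [11]–[13]. Koudou and Vallois [14] classify a family of maps with one unknown function, and [15] surveys the area. Gyotoku [16] relates independence preservation to Abelian relations of planar webs. The idea that a continuous symmetry makes such relations exponential polynomials appears in [17], and Lemma 2 is a multivariable version of it. Our estimator follows the principle of [18], with the dependence measure of [19].

### C. Contributions

Our main contribution is the complete list of unidentifiable scalar loops (Theorem 2). The maps behind the four exceptions are known, or are variations on known constructions. To our knowledge, the fact that there are no others is new. We also give identifiability conditions for nonlinear multivariable loops (Theorem 1 and Proposition 2), and a convergence guarantee for OAG which needs no signal-to-noise condition (Theorem 3).

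### D. Notation

The Jacobian of $\pi$ is $\partial\pi$. For a polynomial $P$, the corresponding constant-coefficient differential operator is $P(\partial)$. Derivatives of nonsmooth functions are distributional. An *exponential polynomial* is a finite sum of terms $cx^je^{\zeta x}$ with $c,\zeta\in\mathbb C$. The numbers $\zeta$ are its *exponents*, and the terms with $\zeta=0$ form its *polynomial part*.

## II. STEADY-STATE CLOSED-LOOP DATA

### A. System, controller and disturbances

At steady state, $u,y\in\mathbb R^n$ satisfy

$$y=\pi(u)+w,\qquad y=b(u)+r. \tag{2}$$

A controller $u=\kappa(r-y)$ gives $b=-\kappa^{-1}$, and integral action gives $b=0$. We do not require $b$ to be invertible. A *loop* is a quadruple $(\pi,b,f,g)$ such that:

- **(A1)** $\pi$ and $b$ are $C^\infty$, and $\pi-b$ is a diffeomorphism of $\mathbb R^n$.
- **(A2)** $w$ and $r$ are independent, with continuous positive densities $e^f$ and $e^g$.

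Assumption (A1) says that there is a unique steady state $u=(\pi-b)^{-1}(r-w)$, which depends smoothly on the signals. The *closed-loop sensitivity* is

$$S(u)=-\partial b(u)\,[\partial\pi(u)-\partial b(u)]^{-1}.$$

In the setting of [1], it equals $(I+\Pi K)^{-1}$.

### B. Dataset

We observe $\{(u_t,y_t)\}_{t=1}^T$, where $(w_t,r_t)$ is stationary and ergodic and satisfies (A2) at each time. By a change of variables, one observation has density

$$e^{f(y-\pi(u))}\,e^{g(y-b(u))}\,\Delta(u),\qquad \Delta=|\det\partial(\pi-b)|. \tag{3}$$

A second loop, marked by tildes, is *equivalent* to the first if it gives the same density, that is, if

$$f(y-\pi)+g(y-b)=\tilde f(y-\tilde\pi)+\tilde g(y-\tilde b)+\log(\tilde\Delta/\Delta). \tag{4}$$

Any record from the first loop is then also a record from the second, with signals $\tilde w=y-\tilde\pi(u)$ and $\tilde r=y-\tilde b(u)$.

Two equivalences always exist. An *offset* adds constants to $\pi$ and $b$ and subtracts them from the signals, which does not affect (1). The *exchange* swaps $(\pi,w)$ with $(b,r)$ and replaces $S$ by $I-S$. It is therefore excluded by, for example, the prior knowledge $\|S(0)\|<1/2$.

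We call these equivalences and their compositions *trivial*. A loop is *identifiable* if it has no other equivalences.

**Lemma 1 (Trivial equivalence).** *If two loops are equivalent and one of $\tilde\pi-\pi$, $\tilde b-\pi$, $\tilde\pi-b$, $\tilde b-b$ is constant, then the equivalence is trivial.*

*Proof.* After offsets and exchanges, $\tilde\pi=\pi$. Then $\tilde w=w$, so $\tilde f=f$. Cancel this factor in (3) and integrate over $y$ to get $\tilde\Delta=\Delta$. Hence $g(x)=\tilde g(x+b(u)-\tilde b(u))$ for all $x$ and $u$. A probability density has no nonzero period, so $\tilde b-b$ is constant. ∎

### C. The Gaussian case

The following form of the classical ambiguity [4] shows that, for Gaussian signals, a bound on $S$ does not help.

**Proposition 1 (Gaussian obstruction).** *Consider a linear loop with invertible plant $\Pi$ and zero-mean Gaussian signals, and let $\phi(y)=\|y\|^2$. For every $\delta>0$ there is an equivalent linear Gaussian loop with $\|\tilde S\|<\delta$ such that no model matrix $\hat\Pi$ makes (1) asymptotically stable for both plants.*

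*Proof.* Write $y=\Pi_{\rm LS}u+v$, where $v$ is independent of $u$ and has covariance $\Omega$. For invertible $E$, set

$$\tilde\Pi=\Pi_{\rm LS}+E,\qquad \tilde b(u)=(\Pi_{\rm LS}-\Omega E^{-T}\Sigma_u^{-1})u.$$

The signals $\tilde w=v-Eu$ and $\tilde r=v+\Omega E^{-T}\Sigma_u^{-1}u$ are jointly Gaussian and uncorrelated. Take $E=tE_0$ with $\det E_0\det\Pi<0$. For large $t$, (A1) holds, $\|\tilde S\|<\delta$, and $\det\tilde\Pi\det\Pi<0$.

For any $\hat\Pi$, one of $\Pi\hat\Pi^T$ and $\tilde\Pi\hat\Pi^T$ then has nonpositive determinant, and hence a nonpositive real eigenvalue. The claim follows since (1) reads $\dot y=-2\varepsilon\Pi\hat\Pi^Ty$. ∎

## III. IDENTIFIABILITY CONDITIONS

### A. Multivariable loops

At each fixed $u$, the terms of (4) are translates of four fixed functions. This lets us eliminate three of them.

**Lemma 2 (Elimination).** *Let $a_1,\dots,a_4:\mathbb R^n\to\mathbb R^k$ be smooth, with $\partial a_1\ne\partial a_2$ and $\partial a_3\ne\partial a_4$ at every point. Suppose that neither $a_1-a_3$ nor $a_1-a_4$ is constant. If distributions $F_i$ on $\mathbb R^k$ satisfy $\sum_iF_i(\cdot-a_i(u))=0$ for all $u$, then $P(\partial)F_1=0$ for a polynomial $P$ of degree at most six whose top-degree part is a product of nonzero real linear forms.*

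*Proof.* The sets $\{\partial a_1=\partial a_3\}$ and $\{\partial a_1=\partial a_4\}$ are closed and disjoint, and neither is all of $\mathbb R^n$. By connectedness they do not cover $\mathbb R^n$. So on some ball, $\partial a_1$ differs everywhere from the other three Jacobians.

Shrink the ball until any two of the other Jacobians either agree throughout it or differ throughout it. Merge terms whose maps differ by a constant there. This leaves $m\le4$ terms, with $F_1$ unchanged and with distinct Jacobians at the center $u_0$.

Choose $v$ so that the vectors $v_i=\partial a_i(u_0)v$ are distinct. Put $s_i(t)=a_i(u_0+tv)-a_i(u_0)$ and $\bar F_i=F_i(\cdot-a_i(u_0))$. Differentiating $\sum_i\bar F_i(\cdot-s_i(t))=0$ at $t=0$ gives

$$\sum_{i=1}^mP_{ji}(\partial)\bar F_i=0,\qquad P_{ji}(\zeta)=\partial_t^{\,j}e^{-\zeta^Ts_i(t)}\Big|_{t=0},\qquad j=0,\dots,m-1.$$

These operators commute. Multiplying by the adjugate matrix therefore shows that $P=\det[P_{ji}]$ annihilates $F_1$. The top-degree part of $P_{ji}$ is $(-\zeta^Tv_i)^j$, so that of $P$ is the Vandermonde determinant $\pm\prod_{i<l}\zeta^T(v_i-v_l)$. ∎

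**Theorem 1 (Multivariable identifiability).** *If a loop is not identifiable, then each of $f$ and $g$ is annihilated by a nonzero constant-coefficient differential operator of order at most seven. In particular, the loop is identifiable if at least one of $f$ and $g$ is*

*(a) a polynomial plus a nonzero integrable function, or*

*(b) radial after an affine change of variable and not a polynomial, with $n\ge2$.*

*Proof.* Take a nontrivial equivalence and differentiate (4) in $y_1$, which removes the last term. By (A1) and Lemma 1, Lemma 2 applies to $(\pi,b,\tilde\pi,\tilde b)$. Thus $P(\partial)f=0$, where $\deg P\le7$ and the top-degree part of $P$ is a product of nonzero real linear forms. The same holds for $g$ by exchange. It remains to show that (a) and (b) are incompatible with such an equation.

For (a), multiply $P$ by a power of $\zeta_1$ so that it also annihilates the polynomial. The Fourier transform of the integrable part then vanishes off the zero set of a nonzero polynomial, so that part is zero.

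For (b), assume that $f$ is radial, and let $V\subset\mathbb C^n$ be the zero set of the ideal of polynomials annihilating $f$. This ideal is invariant under rotations. The top-degree parts of the rotated copies of $P$ have no common nonzero complex zero, since any nonzero real or imaginary part can be rotated off finitely many hyperplanes. Hence the algebraic set $V$ is bounded, and therefore finite. Rotation invariance and $n\ge2$ give $V\subseteq\{0\}$. By the Nullstellensatz, the ideal contains a power of each $\zeta_i$, so $f$ is a polynomial. ∎

Case (b) covers multivariate Student laws. Case (a) covers any mixture of two Gaussians with covariances $\Sigma_1\prec\Sigma_2$, however small either positive weight is. The other signal may be arbitrary within (A2), and in particular Gaussian.

Non-Gaussianity alone is not enough when $n\ge2$, since in a decoupled loop each channel can be exchanged separately. Signals built from independent sources still leave only finitely many candidates.

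**Proposition 2 (Independent sources).** *Let $f(x)=\sum_{i\le n}f_i(\xi_i^Tx)$ and $g(x)=\sum_{i>n}f_i(\xi_i^Tx)$, where $\xi_1,\dots,\xi_n$ and $\xi_{n+1},\dots,\xi_{2n}$ are bases. If no $f_i$ is an exponential polynomial, then there are at most $\binom{2n}{n}$ equivalent loops, up to offsets.*

*Proof.* Fix $i\le n$ and write $\xi=\xi_i$. For each $\xi_j$ not parallel to $\xi$, differentiate (4) in $y$ along a direction orthogonal to $\xi_j$ but not to $\xi$. Then differentiate along $\xi$. This leaves

$$F(\xi^T(y-\pi))+G(\xi^T(y-b))=\tilde F(y-\tilde\pi)+\tilde G(y-\tilde b),$$

where $F$ is a nonzero multiple of a derivative of $f_i$.

Let $v\perp\xi$. Since $\tilde\pi-\tilde b$ is onto, $\partial_v\tilde F$ equals every translate of $-\partial_v\tilde G$, so both are constant. After one more derivative along $\xi$, all four terms therefore depend on $y$ only through $\xi^Ty$. Lemma 2 with $k=1$ shows that $\xi^T(\pi-\tilde\pi)$ or $\xi^T(\pi-\tilde b)$ is constant.

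Up to a constant, the source $\xi_i^Tw$ thus equals $\xi_i^T\tilde w$ or $\xi_i^T\tilde r$. The same holds for the sources $\xi_i^Tr$ with $i>n$. The $2n$ sources satisfy no affine relation. So each of $\tilde w$ and $\tilde r$ accounts for exactly $n$ of them, and is determined by those up to a constant. ∎

### B. Scalar loops

For $n=1$ we determine all the exceptions.

**Theorem 2 (Classification).** *A scalar loop fails to be identifiable if and only if there are constants $\lambda\ne0$, $x_1$ and $x_2$ such that the log-densities of $\lambda w+x_1$ and $\lambda r+x_2$ form a row of the following table, in some order and up to additive constants.*

| | First log-density | Second log-density | Parameters |
|---|---|---|---|
| (i) | $-Ax^2$ | $-Bx^2$ | $A,B>0$ |
| (ii) | $px-e^x$ | $qx-e^x$ | $p,q>0$ |
| (iii) | $px-e^x-Ae^{-x}$ | $-px-Be^x-e^{-x}$ | $A,B\ge0$, $A\ne B$, $p\in\mathbb R$, and $p>0$ if $AB=0$ |
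| (iv) | $x-e^x$ | $-\eta x-Be^x-e^{-\eta x}$ | $B,\eta>0$ |

*Proof.* Write $d=r-w=(\pi-b)(u)$. Since $d$ determines $u$, any second loop can be written as $\tilde\pi=\pi-\alpha(d)$ and $\tilde b=b-\beta(d)$ with smooth $\alpha$ and $\beta$. Its residuals are

$$\tilde w=w+\alpha(d),\qquad \tilde r=r+\beta(d),\qquad \tilde r-\tilde w=h(d):=d+\beta(d)-\alpha(d). \tag{5}$$

It satisfies (A1) exactly when $h$ is a diffeomorphism. Equivalent loops therefore correspond to diffeomorphisms $(w,r)\mapsto(\tilde w,\tilde r)$ which commute with the translations $(w,r)\mapsto(w+t,r+t)$ and make $\tilde w$ and $\tilde r$ independent.

*Sufficiency.* We give a nontrivial map for each row.

(i) The variable $z=(Aw+Br)/(A+B)$ is independent of $d$. Set $\tilde w=z-sd$ and $\tilde r=z+td$, where $s,t>0$ and $st\operatorname{Var}d=\operatorname{Var}z$. These are independent, and only one value of $s$ is trivial.

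(ii) Here $e^w$ and $e^r$ are gamma variables. Their sum is independent of $d$, and its law depends only on $p+q$. Choose positive $\tilde p,\tilde q$ with the same sum and $\tilde p\notin\{p,q\}$. Let $h$ be the increasing map carrying the law of $d$ to its counterpart for $(\tilde p,\tilde q)$. Keeping $e^w+e^r$ and replacing $d$ by $h(d)$ produces row (ii) with parameters $(\tilde p,\tilde q)$.

(iii) Take $\alpha=\beta=\log[(1+Be^d)/(1+Ae^d)]$, which is the map of [11] in other coordinates. Then $h(d)=d$, the Jacobian is one, and

$$e^w+Be^r=e^{\tilde w}+Ae^{\tilde r},\qquad Ae^{-w}+e^{-r}=Be^{-\tilde w}+e^{-\tilde r}.$$

This produces row (iii) with $A$ and $B$ interchanged.

(iv) The pair $(X,Y)=(e^w,e^{-\eta r})$ has density proportional to $\exp(-X-Y-BY^{-1/\eta})$. Set

$$\tilde X=X+BY^{-1/\eta},\qquad \tilde Y=Y-(B/\tilde X)^\eta$$

(see [14], [16] for related constructions). These two shears compose to an area-preserving diffeomorphism of the positive quadrant. The new density is proportional to $\exp(-\tilde X-(B/\tilde X)^\eta-\tilde Y)$, which factorizes. With $\tilde w=\log\tilde X$ and $\tilde r=-\eta^{-1}\log\tilde Y$, the map has the form (5).

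In (iii) and (iv), neither $\alpha(d)$ nor $\alpha(d)-d$ is constant, so the equivalences are nontrivial.

*Necessity.* Take a nontrivial equivalence. After an exchange in the second loop, we may assume $h'>0$. Equation (4) becomes

$$f(w)+g(r)=\tilde f(\tilde w)+\tilde g(\tilde r)+\log h'(d),\qquad (w,r)\in\mathbb R^2. \tag{6}$$

By Lemma 1 and (A1),

$$\text{no two of } w,\ r,\ \tilde w,\ \tilde r \text{ differ by a constant.} \tag{N}$$

Neither loop is identifiable. By Theorem 1, all four log-densities solve constant-coefficient ordinary differential equations, so they are exponential polynomials.

If all their exponents have zero real part, Appendix B gives row (i). Otherwise, Appendices C and D show that, after a common rescaling, each log-density is a linear combination of $1$, $x$, $e^x$ and $e^{-\eta x}$ for one $\eta>0$. Appendix E determines the coefficients and gives row (ii), (iii) or (iv). ∎

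Rows (ii) and (iii) describe logarithms of gamma and generalized inverse Gaussian variables. Every density in the table is analytic and log-concave, and has at least one tail as light as a Gaussian tail. A single Laplace, logistic, Student or multimodal signal therefore makes every scalar loop identifiable. The same is true if exactly one of the two signals is Gaussian.

## IV. CONVERGENCE OF FEEDBACK OPTIMIZATION

Let $\Theta$ be a class of pairs $\theta=(\pi_\theta,b_\theta)$ satisfying (A1), compact for $C^1$ convergence on compact sets. Assume that it contains the true pair and no offset of the exchanged pair. Given the former, the latter holds if $\|S_\theta(0)\|<1/2$ throughout $\Theta$.

Define the residuals $w^\theta=y-\pi_\theta(u)$ and $r^\theta=y-b_\theta(u)$. Let $\mathbb E_T$ denote the sample average, and let $\nu$ be the standard Gaussian measure on $\mathbb R^{2n}$. We choose $\hat\theta_T=(\hat\pi_T,\hat b_T)\in\Theta$ to minimize

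$$H_T(\theta)=\int\Big|\mathbb E_Te^{i(s^Tw^\theta+t^Tr^\theta)}-\mathbb E_Te^{is^Tw^\theta}\,\mathbb E_Te^{it^Tr^\theta}\Big|^2\,\mathrm d\nu(s,t). \tag{7}$$

This requires no model of either density.

**Theorem 3 (OAG convergence).** *If the loop is identifiable, then the following hold almost surely.*

*(a) $\partial\hat\pi_T\to\partial\pi$ uniformly on compact sets.*

*(b) Suppose that $\pi$ is a diffeomorphism, $w$ is constant, and $\phi$ is differentiable, strictly convex and radially unbounded. For every bounded set of initial inputs and all sufficiently large $T$, every solution of (1) with model $\hat\pi_T$ starting in that set converges to the minimizer of $\phi(\pi(u)+w)$. If $\Theta$ consists of linear pairs, the convergence is global.*

*Proof.* By the ergodic theorem, the empirical law of $(u,y)$ converges weakly to (3) almost surely. Work on this event, and let $H$ be the population version of (7). If $\theta_T\to\theta$, the bounded functions averaged in (7) converge locally uniformly. Tightness and dominated convergence give $H_T(\theta_T)\to H(\theta)$, and the same holds along subsequences.

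Since $H$ vanishes at the true pair, it vanishes at every limit point $\theta$ of $\hat\theta_T$. The residuals of such a $\theta$ are independent. Their joint density is continuous and positive by (A1), so they satisfy (A2) and define an equivalent loop. By identifiability and the assumption on $\Theta$, this loop is an offset of the true one. Compactness proves (a).

For (b), take a compact sublevel set of $\phi(\pi(u)+w)$ containing the initial inputs in its interior. For large $T$, part (a) gives $\partial\pi\,\partial\hat\pi_T^T+\partial\hat\pi_T\,\partial\pi^T\succeq2cI$ on this set, for some $c>0$. This is the alignment condition of [1], and it yields $\dot\phi\le-\varepsilon c\|\nabla\phi(y)\|^2$. The set is therefore invariant, and solutions converge to the unique minimizer. For linear pairs, the inequality holds everywhere. ∎

**Example 1.** Let $\Pi=1$, $K=4$, $\operatorname{Var}r=1$ and $\operatorname{Var}w=9$, with zero means. Then $S=1/5$ and $\Lambda=1/10$. Least squares converges to $-1/8$ whatever the shapes of the two laws, so OAG with that model diverges.

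If the signals are Gaussian, the same data arise from

$$\tilde\Pi=-11/16,\quad \tilde K=-8,\quad \operatorname{Var}\tilde r=1.3,\quad \operatorname{Var}\tilde w=2.925.$$

This is a negative feedback loop with $\tilde S=2/13$, and its plant has the opposite sign. No estimator can tell the two apart.

If $w$ is instead Laplace with the same variance, the loop is identifiable even among nonlinear candidates. By Theorem 3, OAG with the model $\hat\pi_T$ converges for large $T$.

## V. CONCLUDING REMARKS

The bias found in [1] depends only on second moments, but the possibility of removing it depends on the shapes of the signal laws. For scalar loops, an ambiguity beyond offset and exchange occurs for exactly four families. For identifiable loops, a coarse bound on the old controller's sensitivity can replace the signal-to-noise condition.

Independence is a real restriction, since it fails if operators adjust the reference in response to the disturbance. Theorem 3 gives no rate, and the minimization of (7) is generally nonconvex. For $n\ge2$ we have given sufficient conditions, and the full list of exceptions remains open.

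## APPENDIX

Throughout, (6) and (N) hold, $h$ is an increasing diffeomorphism, and the four log-densities are exponential polynomials. We show that *both* loops appear in the table of Theorem 2.

The hypotheses and this conclusion are unchanged if we shift any of the four variables, multiply all four by one nonzero constant, interchange the loops, or perform the exchange in both loops. We use these symmetries freely.

### A. Preliminaries

*Analyticity.* Differentiating (6) in $d$ at fixed $w$ gives

$$g'(w+d)=\alpha'\,[\tilde f'(w+\alpha)+\tilde g'(w+\alpha+h)]+h'\,\tilde g'(w+\alpha+h)+h''/h'.$$

The bracket is never constant in $w$, because $e^{(\tilde f(x)+\tilde g(x+h))/2}$ is integrable in $x$ by Cauchy–Schwarz. Near any $d$, two suitable values of $w$ therefore determine $\alpha'$ and $h''$ as analytic functions of $(d,\alpha,h,h')$. Solutions of analytic differential equations are analytic, so $\alpha$, $h$ and $\beta$ are analytic. By (N), neither $\alpha$ nor $\beta$ is constant on any interval.

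*Relations.* The operator $D=\partial_w+\partial_r$ annihilates functions of $d$, and differentiates each other term of (6) in its own argument. A suitable polynomial in $D$ isolates the terms with a given exponent $\zeta\ne0$. These terms therefore form a *relation*, meaning an identity

$$F(w)+G(r)=\tilde F(\tilde w)+\tilde G(\tilde r).$$

Subtracting these relations shows that the polynomial parts satisfy (6) on their own. Applying a power of $D-\zeta$ to the relation for $\zeta$ gives a nonzero relation

$$C_1e^{\zeta w}+C_2e^{\zeta r}=C_3e^{\zeta\tilde w}+C_4e^{\zeta\tilde r}. \tag{8}$$

Let $m$ be the largest degree of the polynomial parts. If $m\ge2$, applying $D^{m-2}$ to their identity gives

$$Q_1(w)+Q_2(r)=Q_3(\tilde w)+Q_4(\tilde r)+\chi\log h'(d). \tag{9}$$

Here $Q_i(x)=c_ix^2+\cdots$, the $c_i$ are not all zero, and $\chi$ equals $1$ if $m=2$ and $0$ otherwise. Two further applications of $D$ give

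$$c_1w+c_2r=c_3\tilde w+c_4\tilde r+\text{const},\qquad c_1+c_2=c_3+c_4=:\sigma. \tag{10}$$

By (N), at most one $C_i$ vanishes, and at most one $c_i$ vanishes.

### B. All exponents on the imaginary axis

Let $f_0$ be the polynomial part of $f$. Repeated averaging over the periods of the oscillating terms removes those terms. So $f*\mu=f_0*\mu$ for some compactly supported probability measure $\mu$. Jensen's inequality gives $\int e^{f_0*\mu}\le1$, and hence $f_0$ has positive even degree and a negative leading coefficient. The same holds for the other three polynomial parts. Thus $m\ge2$, all $c_i\le0$, and $\sigma<0$.

Maximizing (9) over $w$ at fixed $d$ gives

$$Q(d)=\tilde Q(h(d))+\chi\log h'(d),$$

where $Q$ and $\tilde Q$ have degree at most two, with quadratic coefficients $c_1c_2/\sigma$ and $c_3c_4/\sigma$.

If $\chi=1$, then all $c_i<0$. The increasing map $h$ carries one Gaussian law to another, so it is affine. If $\chi=0$, at least one of $Q$ and $\tilde Q$ has a strict maximum, and hence both do. Subtracting the common maximum and taking square roots again shows that $h$ is affine.

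By (10), $\alpha$ and $\beta$ are then affine. So $\tilde w$ and $\tilde r$ are affine in $(w,r)$, and all four coefficients are nonzero by (N). The Darmois–Skitovich theorem [9] states that if two linear forms in independent variables are independent, then every variable with nonzero coefficients in both is Gaussian. Both loops are therefore in row (i).

### C. Exponents off the imaginary axis

Suppose that an exponent $\zeta$ has positive real part. We show that it is real, that it is the only such exponent, and that no term $x^je^{\zeta x}$ with $j\ge1$ occurs.

By symmetry, assume $C_1C_2C_3\ne0$ in (8), which reads

$$e^{\zeta\alpha}(C_3+C_4e^{\zeta h})=C_1+C_2e^{\zeta d}.$$

Taking moduli shows that $\alpha$ has a finite limit as $d\to-\infty$. Shift this limit to zero, so that $C_1=C_3$. Let $(F,G,\tilde F,\tilde G)$ be any relation whose exponents all have positive real part. Its four functions vanish at $-\infty$.

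*Case $C_4=0$.* With $c=C_2/C_1$, we have $e^{\zeta\alpha}=1+ce^{\zeta d}$. Differentiation gives $\alpha'/(1-\alpha')=ce^{\zeta d}$, so $\zeta$ is real.

Also, $\tilde w-r=\alpha-d$ is bounded as $d\to+\infty$. Holding $\tilde r$ fixed in this limit sends the other three variables to $-\infty$, so $\tilde G=0$. Differentiating the relation in $w$ and in $r$ now gives $G'(r)=ce^{\zeta(r-w)}F'(w)$. Hence the relation is a multiple of (8), which proves the claim.

*Case $C_4\ne0$.* Now $\beta$ also has a finite limit as $d\to+\infty$, which we shift to zero. Sending $r\to-\infty$ at fixed $w$ gives $\tilde F=F$, and sending $w\to-\infty$ at fixed $r$ gives $\tilde G=G$. In particular, all four coefficients of (8) are nonzero for every exponent with positive real part, so $\zeta$ may be any of them.

Let $\langle\cdot\rangle_0$ be the average over the interval between $0$ and $\alpha$. Let $\langle\cdot\rangle_1$ be the average over the interval between $d$ and $d+\beta=\alpha+h$. Both endpoints of the latter tend to $-\infty$ with $d$. At $w=0$, the relation reads $\alpha\langle F'\rangle_0=-\beta\langle G'\rangle_1$. Dividing by the same identity for (8) gives

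$$\frac{\langle G'\rangle_1}{\langle e^{\zeta x}\rangle_1}=\frac{C_2}{C_1}\,\frac{\langle F'\rangle_0}{\langle e^{\zeta x}\rangle_0}\longrightarrow\frac{C_2}{C_1}F'(0)\qquad(d\to-\infty). \tag{11}$$

The equality extends by continuity across the isolated zeros of $\alpha\beta$.

If the second interval has right endpoint $t$ and length $\ell$, then

$$z:=\langle e^{\zeta x}\rangle_1=\zeta^{-1}e^{\zeta t}\,\frac{1-e^{-\zeta\ell}}{\ell}.$$

The last factor has positive real part, including at $\ell=0$. A continuous argument of $z$ is therefore $t\operatorname{Im}\zeta+O(1)$. Applying (11) to the complex conjugate of (8) shows that $\bar z/z$ converges, so $\operatorname{Im}\zeta=0$.

Now let $\zeta$ be the largest exponent. A smaller positive exponent $\zeta'$ would give a relation with $G'=e^{\zeta'x}$. A term $x^je^{\zeta x}$ with $j\ge1$ would give one with $G'=(x+c)e^{\zeta x}$. In both cases the left side of (11) is unbounded, a contradiction.

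By reflection, the same conclusion holds for exponents with negative real part.

### D. Removal of the remaining terms

Assume from now on that some exponent is off the imaginary axis. After rescaling, the terms of $f,g,\tilde f,\tilde g$ with exponents in the open right half-plane are $-A_ie^x$, $i=1,\dots,4$. Integrability gives $A_i\ge0$. By symmetry and shifts, assume $A_1=A_3=1$ and $A_2>0$. Then

$$e^\alpha(1+A_4e^h)=1+A_2e^d. \tag{12}$$

As $d\to-\infty$, we have $\alpha\to0$ and $\rho:=d+\beta=\alpha+h\to-\infty$. Limits below are in this direction unless stated otherwise.

*There is no exponent $i\omega\ne0$.* Otherwise (8) gives

$$e^{i\omega\alpha}(C_3+C_4e^{i\omega h})=C_1+C_2e^{i\omega d}.$$

The squared moduli of the two sides are sinusoids in $h$ and in $d$, and at least one is nonconstant. They have the same range, so $\cos(\omega h+\tilde\vartheta)=\cos(\omega d+\vartheta)$ for some phases. Differentiating and using $h'>0$ gives $h'=1$. Then $e^{i\omega\alpha}$ is periodic and has a limit, so $\alpha$ is constant. This contradicts (N).

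*The polynomial parts are affine.* Suppose $m\ge2$, and set $w=0$. Equation (10) reads $c_2d=c_3\alpha+c_4\rho+\text{const}$. Hence $c_2=0$ if and only if $c_4=0$, so both are nonzero, and

$$\rho=kd-\mu\alpha+\rho_0,\qquad k=c_2/c_4>0,\qquad \mu=c_3/c_4.$$

Equation (12) is $e^\alpha+A_4e^\rho=1+A_2e^d$. By the implicit function theorem, $\alpha$ is an analytic function of $(e^d,e^{kd})$ near the origin. Thus $h'\to k$. The terms of order $d^2$ in (9) give $c_2=c_4k^2$, so $k=1$.

Now $\alpha$ is a nonzero power series in $e^d$ without constant term, and therefore $\log h'=O(\alpha)$. Equation (9) becomes

$$L(d)=-2c_4\mu\,d\,\alpha+O(\alpha)$$

with $L$ affine. The right side tends to zero, so $L=0$. Dividing by $d\,\alpha$ gives $\mu=0$. But then $\beta=\rho_0$ is constant, contradicting (N).

### E. Determination of the coefficients

If there is no negative exponent, each log-density is an affine function minus $A_ie^x$. Integrability puts both loops in row (ii).

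Otherwise, the remaining terms are $-B_ie^{-\eta x}$, with $\eta>0$, $B_i\ge0$, and at most one $B_i$ equal to zero. At $w=0$ their relation is

$$B_1+B_2e^{-\eta d}=B_3e^{-\eta\alpha}+B_4e^{-\eta\rho}.$$

Hence $B_2=0$ if and only if $B_4=0$, so both are positive. Shift $r$ and $\tilde r$ to make $B_2=B_4=1$, which only rescales $A_2$ and $A_4$. With $X=e^d$ and $Y=e^{\eta d}$, the two relations are

$$e^\alpha+A_4Xe^\beta=1+A_2X,\qquad e^{-\eta\beta}+B_3Ye^{-\eta\alpha}=1+B_1Y. \tag{13}$$

So $\beta\to0$. By the implicit function theorem, $\alpha$ and $\beta$ are analytic in $(X,Y)$ near the origin. They vanish at $X=0$ and at $Y=0$ respectively, and

$$\alpha=(A_2-A_4+o(1))X,\qquad \eta\beta=(B_3-B_1+o(1))Y,\qquad h'\to1. \tag{14}$$

Let $p$ and $q$ be the slopes of the polynomial parts of $f$ and $g$. Applying $D$ to the identity for the polynomial parts shows that both loops have the same sum of slopes. Letting $d\to-\infty$ in that identity at $w=0$ then shows that $\tilde f$ and $\tilde g$ also have slopes $p$ and $q$, and that

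$$h'=e^{-p\alpha-q\beta}. \tag{15}$$

Substituting $\beta=\alpha+h-d$ in (13) and eliminating $\alpha$ gives

$$J(d):=(1+A_2e^d)^\eta(B_1+e^{-\eta d})=(1+A_4e^h)^\eta(B_3+e^{-\eta h}). \tag{16}$$

The two sides have the same infimum. Computing it by Hölder's inequality yields

$$B_1^{1/(1+\eta)}+A_2^{\eta/(1+\eta)}=B_3^{1/(1+\eta)}+A_4^{\eta/(1+\eta)}. \tag{17}$$

Thus $A_2=A_4$ if and only if $B_1=B_3$. If both held, $\alpha=\beta=0$ would be the locally unique solution of (13), which Appendix A excludes. So neither holds, and by (14), $\alpha$ and $\beta$ have exact orders $X$ and $Y$.

Put $\gamma=A_2B_1$ and $\tilde\gamma=A_4B_3$. The logarithmic derivative of (16), combined with (13) and (15), gives

$$1-\gamma XY=e^{(1-p)\alpha-(\eta+q)\beta}\big(1-\tilde\gamma XYe^{(1+\eta)(\beta-\alpha)}\big). \tag{18}$$

In particular,

$$(1-p)\alpha-(\eta+q)\beta=O(XY). \tag{19}$$

*Case $\eta\ne1$.* The orders $X$ and $Y$ are distinct, and both dominate $XY$. So (19) forces $p=1$ and $q=-\eta$, and (18) becomes $\gamma=\tilde\gamma e^{(1+\eta)(\beta-\alpha)}$. By (14), $\beta-\alpha$ is not constant, so $\gamma=\tilde\gamma=0$. Since $A_2>0$, we get $B_1=0$, then $B_3>0$, and then $A_4=0$.

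The first loop is therefore in row (iv). After scaling by $-\eta$ and reordering, so is the second, with $1/\eta$ in place of $\eta$.

*Case $\eta=1$.* Here $J=A_2+B_1+\gamma e^d+e^{-d}$. We first show that $\gamma=\tilde\gamma$. The behavior of (16) as $d\to+\infty$ shows that they vanish together, so suppose that both are positive.

For $s>0$, the value $\inf J+s$ is attained at two points $d$ and $d^*$. They satisfy $e^{d+d^*}=1/\gamma$ and $e^{h(d)+h(d^*)}=1/\tilde\gamma$. At both points $(J')^2=s(s+4\sqrt\gamma)$, so (16) gives

$$h'(d)\,h'(d^*)=\frac{s+4\sqrt\gamma}{s+4\sqrt{\tilde\gamma}}. \tag{20}$$

On the other hand, $(1+A_2e^d)(1+A_2e^{d^*})=J/B_1$, and the corresponding product for the second loop is $J/B_3$. By (12), $\alpha(d)+\alpha(d^*)$ is independent of $s$. So is $\beta(d)+\beta(d^*)$, since $\beta=\alpha+h-d$. By (15), the left side of (20) is then constant, and hence $\gamma=\tilde\gamma$.

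Together with (17), this shows that the pairs $(\sqrt{A_2},\sqrt{B_1})$ and $(\sqrt{A_4},\sqrt{B_3})$ have equal sums and equal products. Since $A_2\ne A_4$, we obtain $A_4=B_1$ and $B_3=A_2$, with $A_2\ne B_1$. Now (14) gives $\alpha\sim\beta\sim(A_2-B_1)X$, and (19) gives $p+q=0$. Both loops are in row (iii), where the restriction on $p$ is the condition for integrability. This completes the proof of Theorem 2. ∎
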